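\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bfh}{\mathbf h}
\newcommand{\ep}{\varepsilon}
\newcommand{\od}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\sfm}{\mathsf m}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[The weak error of grid sampling]{The weak error of grid sampling in continuous-time reinforcement learning: two-sided bounds and an order one-half barrier}
\author{Claude}
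\date{Autonomous unpublished manuscript}

\begin{abstract}
In the grid-sampling SDE of Bender and Thuan, the random seed of a policy is frozen between grid points while the action keeps following the state. We determine how fast this SDE can approach its limit in a one-dimensional elliptic model with controlled volatility and no drift. For every time-independent Borel sampling map, the weak error at mesh-size $\ep$ is bounded from above and below, up to $O(\ep)$, by squared $L^2$-moduli of continuity of the sampled volatility at scale $\sqrt\ep$. The best attainable order is therefore governed by the Wasserstein regularity of the policy. For a smooth state-dependent policy on finitely many volatilities, such as a softmax policy, no such map has weak order better than $1/2$, although freezing the action gives order $1$. We compute the leading constant for inverse transform sampling and show that no other map lowers it by more than $6.1\%$.

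\bigskip
\noindent\textbf{Keywords.} Dirichlet forms; Exploratory control; Grid sampling; Lower bounds; Reinforcement learning; Weak convergence rate.
\end{abstract}

\maketitle

\section{Introduction}

In continuous-time reinforcement learning (RL), an agent explores by drawing actions from a state-dependent distribution $h(x)$. The exploratory SDE of Wang et al.\ \cite{WZZ20} describes the averaged dynamics, but not the response of the system to the drawn actions. Building on \cite{STZ24}, Bender and Thuan \cite{BT24a} model this response as follows. One writes $h(x)$ as the law of $\bfh(x,\xi)$ for a uniform seed $\xi$, renews the seed on a time grid, and applies the action $\bfh(X_t,\xi)$ in between. They rewrite the resulting \emph{grid-sampling SDE} in terms of random measures and prove that these measures converge when tested against bounded measurable integrands \cite[Theorem 2.7]{BT24a}. Convergence of the solutions is discussed in \cite[Remark 2.10]{BT24a}, and well-posedness under Lipschitz conditions on the composed coefficients is proved in \cite{BT24b}. These works give no rate.

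Rates are known for a neighboring scheme, in which the \emph{action} is held between grid points. Jia et al.\ \cite{JOZ25} prove weak order one for it when the coefficients are sufficiently regular, and Carmona and Lauri\`ere \cite{CL25} prove strong convergence when only the drift is controlled. Order one is also the optimal weak order in the averaging principle for regular diffusions with fast switching \cite{SX23}. One may thus expect that the convergence in \cite{BT24a} can be upgraded to order one for smooth models and policies, at least for a well-chosen sampling map $\bfh$.

We show that it cannot. Let $\od X_t=\sigma_t\,\od B_t$, where the agent chooses $\sigma_t=2$ with probability $1/(1+\e^{-X_t})$ and $\sigma_t=1$ otherwise. Write $X^n$ for the grid-sampling process with $n$ equal steps and $X$ for the limit. There is a $c>0$ such that, for all large $n$,
\[
\bE[X_T^2]-\bE[(X^n_T)^2]\ \ge\ c\,n^{-1/2}\qquad\text{for \emph{every} Borel sampling map }\bfh(x,u),
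\]
even if the map is chosen in dependence on $n$. Holding the action gives an error $O(1/n)$ in the same example.

This is a special case of two results. Theorem \ref{thm:main} bounds the weak error of each individual sampling map from both sides by a modulus of continuity. It identifies the best order for a given policy, and it shows that a Sobolev version of the Lipschitz condition in \cite{BT24b} is necessary for order one. Theorem \ref{thm:finite} treats finitely many actions and locates the best leading constant between $0.25$ and $0.266$ times an explicit functional of the policy. To our knowledge, these are the first lower bounds for the grid-sampling SDE that hold for all sampling maps.

The error has a sign because a diffusion with frozen seed lingers where its volatility is small. We express the lost quadratic variation through a Dirichlet form, so that contributions of different seeds cannot cancel. The main difficulty is that the law of $X^n$ may itself oscillate at the scale of one step. An exact identity (Proposition \ref{prop:key}) shows that, up to $O(1/n)$, these oscillations only increase the loss.

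Several tools are borrowed. The link between short-time heat flow and perimeter is classical \cite{MPPP07} and underlies threshold dynamics \cite{EO15}. The lower constant comes from the Modica--Mortola argument \cite{Mo87}, and the upper one from a computation for oscillating Brownian motion \cite{KW78}. Lemma \ref{lem:sqrt} adapts Glaeser's inequality \cite{Gl63}. Averages of semigroups, which form our transition operator, appear in the product formulas of Lapidus \cite{La81}.

\subsection*{Structure of this article}
Section \ref{sec:results} contains the setting, the results, examples, and their consequences for learning. Theorems \ref{thm:main} and \ref{thm:finite} are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}. Three lemmas on the one-step kernel are proved in Appendix \ref{app}.

\subsection*{Notations}
The class $C_b^\infty$ consists of the smooth functions which are bounded together with each of their derivatives. We write $\|\cdot\|$ for the norm of $L^2(\bR)$ and $\la f,\mu\ra=\int f\,\od\mu$, identifying a function $\eta$ with the measure $\eta(x)\od x$. Integrals in $u$ extend over $[0,1]$, and $W_2$ is the quadratic Wasserstein distance. The constants $c,C\in(0,\infty)$ may change from line to line. They may depend on the model, the policy, the horizon and the test function, but \emph{never on $n$ or $\bfh$}. The same applies to $O(\cdot)$.

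\section{Setting and discussion of the main results}\label{sec:results}

\subsection{The grid-sampling SDE and its weak error}

Fix $T>0$, a Borel volatility coefficient $a\colon\bR\times\bR\to[a_-,a_+]$ with $0<a_-\le a_+<\infty$, and a relaxed control $h$, i.e., a probability kernel from states $x\in\bR$ to actions $y\in\bR$. An \emph{execution} of $h$ is a Borel map $\bfh\colon\bR\times[0,1]\to\bR$ such that $\bfh(x,\cdot)$ has law $h(x)$ under Lebesgue measure for every $x$. Set
\[
a_\bfh(x,u):=a(x,\bfh(x,u)),\qquad s_u(x):=\tfrac12a_\bfh(x,u)^2,\qquad \bar s(x):=\int s_u(x)\,\od u .
\]
The function $\bar s$ does not depend on the execution. \emph{We assume throughout that $\bar s\in C_b^\infty(\bR)$.} No regularity is imposed on $\bfh$.

For $n\ge T$, let $\ep:=T/n$, $r:=\sqrt\ep$ and $t_k:=k\ep$. Let $\xi_1,\dots,\xi_n$ be independent uniform seeds, and put $\xi^n_t:=\xi_k$ on $(t_{k-1},t_k]$. The grid-sampling SDE is
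\begin{equation}\label{eq:grid}
\od X^n_t=a_\bfh(X^n_t,\xi^n_t)\,\od B_t,\qquad X^n_0=0 .
\end{equation}
For fixed $u$, the equation
\begin{equation}\label{eq:frozen}
\od Y_t=a_\bfh(Y_t,u)\,\od B_t
\end{equation}
has a weak solution, which is unique in law and is obtained by a time change of Brownian motion \cite[Section 5.5]{KS91}. This construction is measurable in $u$. We define the law of $X^n$ by concatenating these diffusions. Any strong solution of \eqref{eq:grid} has this law.

The grid-sampling limit SDE of \cite{BT24a} reads $\od X_t=\int a_\bfh(X_t,u)M_B(\od t,\od u)$, $X_0=0$, with a white noise $M_B$. Its solutions have the law of the diffusion with generator $\bar s\,\partial_x^2$, which is also the law of the exploratory SDE.

For $w\in C_b^\infty([0,T]\times\bR)$, define
\[
\Err^\bfh_n(w):=\bE\int_0^Tw(t,X^n_t)\big(\bar s(X^n_t)-s_{\xi^n_t}(X^n_t)\big)\,\od t .
\]
We call $w$ \emph{positive} if $\inf w>0$. This functional contains the usual weak errors.

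\begin{lemm}\label{lem:cost}
Let $g''\in C_b^\infty(\bR)$ and $f\in C_b^\infty([0,T]\times\bR)$, and let $V$ be the value function of the terminal cost $g$ and running cost $f$ under $X$. Then $V_{xx}\in C_b^\infty$ and
\[
\bE\Big[g(X_T)+\int_0^Tf(t,X_t)\od t\Big]-\bE\Big[g(X^n_T)+\int_0^Tf(t,X^n_t)\od t\Big]=\Err^\bfh_n(V_{xx}).
\]
If $f=0$ and $\inf g''>0$, then $V_{xx}$ is positive.
\end{lemm}

\begin{proof}
The semigroup $\bar P$ of $X$ maps $C_b^\infty(\bR)$ to $C_b^\infty([0,T]\times\bR)$, and
\[
V(t,\cdot)=g+\int_0^{T-t}\bar P_v(\bar sg'')\,\od v+\int_t^T\bar P_{v-t}f(v,\cdot)\,\od v .
\]
Since $V_t+\bar sV_{xx}+f=0$, the identity follows from It\^o's formula for $V(t,X^n_t)$. If $f=0$, then $\bar sV_{xx}=\bar P_{T-t}(\bar sg'')$.
\end{proof}

\subsection{Two-sided bounds for every execution}

For a bounded interval $J$, we introduce the squared moduli of continuity
\begin{align*}
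\sfm^\bfh_J(r)&:=\sup_{|z|\le r}\int_J\int|a_\bfh(x+z,u)-a_\bfh(x,u)|^2\,\od u\,\od x,\\
\sfm^\bfh(r)&:=\sup_{|z|\le r}\int_\bR\e^{-2|x|}\int|a_\bfh(x+z,u)-a_\bfh(x,u)|^2\,\od u\,\od x .
\end{align*}

\begin{theo}\label{thm:main}
Let $w\in C_b^\infty([0,T]\times\bR)$. For all $n\ge T$ and all executions $\bfh$:
\begin{enumerate}
\item $|\Err^\bfh_n(w)|\le C\big(\sfm^\bfh(\sqrt\ep)+\ep\big)$.
\item If $w$ is positive, then $\Err^\bfh_n(w)\ge c_J\,\sfm^\bfh_J(\sqrt\ep)-C\ep$ for every bounded interval $J$, with a constant $c_J>0$ independent of $n$ and $\bfh$.
\end{enumerate}
\end{theo}

Thus, up to $O(\ep)$, grid sampling always underestimates uniformly convex terminal costs. By continuity of translations, the error tends to zero for every fixed Borel execution. If $a_\bfh$ is $\alpha$-H\"older in $x$ uniformly in $u$, the error is $O(\ep^\alpha)$, whereas a pointwise one-step estimate only gives $O(\ep^{\alpha/2})$.

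Let $\nu_x$ be the law of the volatility $a(x,\cdot)$ under $h(x)$. Define $\mathsf d_J(r)$ and $\mathsf d(r)$ like $\sfm^\bfh_J(r)$ and $\sfm^\bfh(r)$, with the $u$-integral replaced by $W_2^2(\nu_{x+z},\nu_x)$. Let $\bfh^*(x,\cdot)$ be the quantile function of $h(x)$, i.e., inverse transform sampling.

\begin{coro}\label{cor}
Let $w$ be positive.
\begin{enumerate}
\item If $a(x,\cdot)$ is nondecreasing for every $x$, then
\[
c_J\,\mathsf d_J(\sqrt\ep)-C\ep\ \le\ \inf_\bfh\Err^\bfh_n(w)\ \le\ \Err^{\bfh^*}_n(w)\ \le\ C\big(\mathsf d(\sqrt\ep)+\ep\big).
\]
The first inequality holds without monotonicity.
\item If $\Err_n^\bfh(w)=O(\ep)$ for a fixed execution, then $x\mapsto a_\bfh(x,\cdot)$ lies in $H^1_{\rm loc}(\bR;L^2([0,1]))$. Conversely, if it does and $\iint\e^{-2|x|}|\partial_xa_\bfh|^2\od u\,\od x<\infty$, then $\Err^\bfh_n(w)=O(\ep)$.
\end{enumerate}
\end{coro}

\begin{proof}
The pair $(a_\bfh(x+z,\cdot),a_\bfh(x,\cdot))$ couples $\nu_{x+z}$ and $\nu_x$. Under the monotonicity assumption, $\bfh^*$ yields the monotone coupling, which is optimal. This proves (1). Assertion (2) is the characterization of $H^1$ by difference quotients.
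\end{proof}

In particular, the condition $\int|a_\bfh(x,u)-a_\bfh(x',u)|^2\od u\le L|x-x'|^2$ of \cite{BT24b} gives order one, and it cannot be weakened beyond its Sobolev version without losing this order.

\begin{exam}[Every order between $1/2$ and $1$ is optimal for some policy]
Let $a(x,y)=y$ for $y\in[1,3]$, extended constantly. Let $F(x)=\frac12+\frac14\tanh x$ and $0<\alpha<1/2$. Let $h(x)$ have the density $\alpha^{-1}|y-2|^{1/\alpha-1}$ on $[2-F(x)^\alpha,\,2+(1-F(x))^\alpha]$. Then $\bar s\in C^\infty_b$ and
\[
\bfh^*(x,u)=2+\varphi(u-F(x)),\qquad\varphi(v):=\operatorname{sgn}(v)|v|^\alpha .
\]
Since $\varphi(\cdot-1)-\varphi\in L^2(\bR)$, scaling shows that $W_2^2(\nu_x,\nu_{x'})$ is comparable to $|F(x)-F(x')|^{1+2\alpha}$. The best attainable error is therefore of exact order $\ep^{1/2+\alpha}$.
\end{exam}

\subsection{Finitely many actions}

Suppose that the actions are $1,\dots,N$, that $a(x,i)=\sigma_i$ with $0<\sigma_1<\dots<\sigma_N$, and that $h(x)=\sum_ih_i(x)\delta_i$ with strictly positive $h_i\in C_b^\infty(\bR)$. This covers softmax policies with affine logits. Put $F_i:=h_1+\dots+h_i$ and
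\[
\kappa(x):=\sum_{i=1}^{N-1}(\sigma_{i+1}-\sigma_i)^2(\sigma_i+\sigma_{i+1})\,|F_i'(x)|,\qquad
\mathcal I(w):=\bE\int_0^Tw(t,X_t)\,\kappa(X_t)\,\od t .
\]
For positive $w$, we have $\mathcal I(w)>0$ unless the policy is constant in $x$.

\begin{theo}\label{thm:finite}
In this setting the following assertions hold.
\begin{enumerate}
\item For every positive $w$,
\[
\liminf_{n\to\infty}\ \ep^{-1/2}\inf_\bfh\Err^\bfh_n(w)\ \ge\ \frac14\,\mathcal I(w).
\]
\item For every $w\in C_b^\infty([0,T]\times\bR)$,
\[
\lim_{n\to\infty}\ep^{-1/2}\Err^{\bfh^*}_n(w)=\frac{\sqrt2}{3\sqrt\pi}\,\mathcal I(w).
\]
\end{enumerate}
\end{theo}

The second constant is $0.2659\ldots$, and the ratio of the two constants is $3\sqrt{2\pi}/8=0.9399\ldots$. The example from the introduction corresponds to $\sigma_1=1$, $\sigma_2=2$ and $g(x)=x^2$ in Lemma \ref{lem:cost}.

\begin{rema}[Scope]
\begin{enumerate}
\item Theorems \ref{thm:main} and \ref{thm:finite}(1) use no property of the seed space. They also cover samplers with vector-valued seeds, such as the Gumbel-max rule.
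\item Some restriction on time dependence is needed for a lower bound that is uniform in $\bfh$. A map depending on $t$ and on the grid can split one seed into many independent ones and so imitate an arbitrarily fine grid.
\item We do not treat drifts, jumps, higher dimensions, or non-equidistant grids. We also do not know whether $\bfh^*$ attains the best constant exactly.
\end{enumerate}
\end{rema}

\subsection{Comparison to held actions and consequences for learning}

In the setting of Theorem \ref{thm:finite}, the scheme of \cite{JOZ25} has the one-step operator
\[
\sum_ih_i(x)\,\bE\,\phi(x+\sigma_iB_\ep)=\phi(x)+\ep\,\bar s(x)\phi''(x)+O(\ep^2),\qquad\phi''\in C_b^\infty,
\]
and hence weak order one. It coincides at the grid points with the Euler scheme for \eqref{eq:grid}. So the Euler scheme approximates the limit to a higher order than the SDE which it discretizes.

The loss is also visible in the continuous-time TD(0) update of \cite[Section 2.5]{BT24a}. Take temperature zero, the true value function $V$ of a terminal cost, and a feature $\chi\in C_b^\infty$. The expected update is zero under $X$. Under $X^n$ with the execution $\bfh^*$, it equals
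\[
\bE\int_0^T\chi(t,X^n_t)\,\od V(t,X^n_t)=-\Err^{\bfh^*}_n(\chi V_{xx})=-\frac{\sqrt2}{3\sqrt\pi}\,\mathcal I(\chi V_{xx})\sqrt\ep+o(\sqrt\ep).
\]

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{Preliminaries}

Let $P^u_t$ and $\bE^u_x$ denote the semigroup and the expectation for \eqref{eq:frozen}. Then $(X^n_{t_k})_k$ is a Markov chain with kernel $Q:=\int P^u_\ep\,\od u$ and marginals $p_k:=\delta_0Q^k$. Define
\[
K_u(x,y):=\frac1{2\ep}\big(\bE^u_x|Y_\ep-y|-|x-y|\big),\qquad K:=\int K_u\,\od u .
\]
We let these kernels act on functions and measures, and we set
\[
D_u\phi:=s_u\phi-K_u\phi,\qquad D\phi:=\bar s\phi-K\phi .
\]

\begin{lemm}\label{lem:kernel}
The kernel $K_u$ is symmetric and Lipschitz continuous. For Borel $\phi$ of at most linear growth,
\begin{equation}\label{eq:Kphi}
K_u\phi=\frac1\ep\int_0^\ep P^u_t(s_u\phi)\,\od t .
\end{equation}
Moreover, uniformly in $u$ (almost everywhere for the derivative),
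\begin{equation}\label{eq:Kbounds}
K_u(x,y)\ge cr^{-1}\mathbf 1_{\{|x-y|\le2r\}},\qquad K_u(x,y)+r|\partial_xK_u(x,y)|\le Cr^{-1}\e^{-20|x-y|/r}.
\end{equation}
\end{lemm}

Since $Y$ is a martingale, \eqref{eq:Kphi} gives
\begin{equation}\label{eq:moments}
\int K_u(x,y)\frac{\od y}{s_u(y)}=1,\qquad\int K_u(x,y)(y-x)\frac{\od y}{s_u(y)}=0 .
\end{equation}
The definition of $K$ implies, for finite signed measures $\mu$ and $j\ge1$,
\begin{equation}\label{eq:second}
(K\mu)''=\frac{\mu Q-\mu}\ep,\qquad
\ep\sum_{k<j}K(\delta_xQ^k)(y)=\frac12\Big(\int|z-y|\,Q^j(x,\od z)-|x-y|\Big).
\end{equation}
By \eqref{eq:Kbounds}, every nonnegative measure $q$ satisfies
\begin{equation}\label{eq:mass}
q([y-r,y+r])\le Cr\,Kq(y).
\end{equation}
We use the norms $\|v\|_*^2:=\|v\|^2+\ep\|v'\|^2$ and $\|\mu\|_K^2:=\la K\mu,\mu\ra$.

\begin{lemm}\label{lem:forms}
Let $\mu$ be a finite signed measure and $v,\eta\in H^1(\bR)$. Then
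\begin{gather}
|\la v,\mu\ra|\le C\|v\|_*\|\mu\|_K,\qquad\ep\|(K\mu)'\|^2\le\|\mu\|_K^2,\label{eq:dual}\\
\la\eta,D_u\eta\ra=\frac12\iint K_u(x,y)\frac{\big((s_u\eta)(x)-(s_u\eta)(y)\big)^2}{s_u(x)s_u(y)}\,\od x\,\od y,\label{eq:dirichlet}\\
\la\eta,D_u\eta\ra\ge\min_{v\in H^1}\int\Big(\frac{(s_u\eta-v)^2}{s_u}+\frac\ep2|v'|^2\Big)\od x,\label{eq:variational}\\
\|D\eta\|_*^2\le C\la\eta,D\eta\ra+C\ep\|\eta\|_{H^1}^2 .\label{eq:Deta}
\end{gather}
\end{lemm}

\begin{lemm}\label{lem:density}
For $0\le k\le n$ and $y\in\bR$, we have $Kp_k(y)\le Ct_{k+1}^{-1/2}\e^{-2|y|}$.
\end{lemm}

These three lemmas are proved in Appendix \ref{app}.

\subsection{Reduction to occupation measures}

Write $w_k:=w(t_k,\cdot)$. On $(t_k,t_{k+1}]$, replacing $w(t,\cdot)$ by $w_k$ changes the error by $O(\ep^2)$. By \eqref{eq:Kphi} and It\^o's formula, respectively,
\[
\bE\int_{t_k}^{t_{k+1}}(s_{\xi^n_t}w_k)(X^n_t)\od t=\ep\la Kw_k,p_k\ra,\qquad
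\bE\int_{t_k}^{t_{k+1}}(\bar sw_k)(X^n_t)\od t=\ep\la\bar sw_k,p_k\ra+O(\ep^2).
\]
Hence, for every $w\in C_b^\infty$,
\begin{equation}\label{eq:discrete}
\Err^\bfh_n(w)=\ep\sum_{k<n}\la Dw_k,p_k\ra+O(\ep).
\end{equation}

From now on, let $w$ be positive. We decompose it into time-independent positive functions. Choose $\Lambda>0$ with $\Lambda w-\partial_tw\ge1$, and put $\tilde w_k:=\e^{-\Lambda t_k}w_k$. Define
\[
\phi_j:=\frac{\tilde w_{j-1}-\tilde w_j}\ep,\quad\gamma_j:=\ep\quad(1\le j<n),\qquad\phi_n:=\tilde w_{n-1},\quad\gamma_n:=1 .
\]
Then $c\le\phi_j\le C$, $|\phi_j'|\le C$, and $w_k=\e^{\Lambda t_k}\sum_{j>k}\gamma_j\phi_j$ for $k<n$. Therefore
\begin{equation}\label{eq:layers}
\Err^\bfh_n(w)=\sum_{j=1}^n\gamma_j\la D\phi_j,q_j\ra+O(\ep),\qquad q_j:=\ep\sum_{k<j}\e^{\Lambda t_k}p_k .
\end{equation}
The measures $q_j$ need not be regular. The following lemma provides regularity for $Kq_j$ instead.

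\begin{lemm}\label{lem:sqrt}
There is a constant $C_0$ such that, with
\[
L_j^2:=C_0t_j^{-1/2},\qquad\lambda_j(y):=L_j\e^{-|y|},\qquad\beta_j:=\sqrt{Kq_j+\ep\lambda_j^2},
\]
we have $r\lambda_j\le\beta_j\le\sqrt2\lambda_j$ and $|\beta_j'|\le2\lambda_j$ a.e. Moreover, $\sum_j\gamma_jL_j^2\le C$.
\end{lemm}

\begin{proof}
Let $\ell:=Kq_j$, and drop the index of $\lambda_j$ and $\beta_j$. Lemma \ref{lem:density} gives $\ell(y)\le C\e^{-2|y|}$. By \eqref{eq:second} and summation by parts,
\[
\ell''=\sum_{k<j}\e^{\Lambda t_k}(p_{k+1}-p_k)\le\e^{\Lambda T}p_j .
\]
By Lemma \ref{lem:density} and \eqref{eq:mass}, we can choose $C_0$ so large that $\ell\le\lambda^2$ and
\[
\e^{\Lambda T}p_j([y-\theta,y+\theta])\le\theta\lambda(y)^2\qquad\text{for }r\le\theta\le2 .
\]
This gives the bounds on $\beta$. At a point of differentiability of $\ell$, Taylor's formula yields
\[
0\le\ell(y\pm\theta)\le\ell(y)\pm\theta\ell'(y)+\theta^2\lambda(y)^2 .
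\]
With $\theta=\beta(y)/\lambda(y)\in[r,\sqrt2]$, we get $|\ell'|\le2\beta\lambda$. Thus $|(\beta^2)'|\le2\beta\lambda+2\ep\lambda^2\le4\beta\lambda$. The last assertion follows from $\ep\sum_{j\le n}t_j^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{The key estimate}

Set $\eta_j:=\beta_j\sqrt{\phi_j/\bar s}$. By Lemma \ref{lem:sqrt}, $\eta_j+|\eta_j'|\le C\lambda_j$.

\begin{prop}\label{prop:key}
For $1\le j\le n$,
\[
\la\eta_j,D\eta_j\ra-C\ep L_j^2\ \le\ \la D\phi_j,q_j\ra\ \le\ C\la\eta_j,D\eta_j\ra+C\ep L_j^2 .
\]
\end{prop}

\begin{proof}
We drop the index $j$, write $\ell=Kq$, and define
\begin{gather*}
\zeta:=\frac{\sqrt{\bar s\phi}}\beta,\qquad\mu:=\zeta q-\eta\,\od x,\\
\Gamma(x):=\int K(x,y)\big(\zeta(y)-\zeta(x)\big)q(\od y),\qquad G:=\Gamma-\ep\lambda^2\zeta,\\
R:=\iint K(x,y)\big(\zeta(x)-\zeta(y)\big)^2q(\od x)q(\od y).
\end{gather*}

\textbf{\textit{Step 1.}} We show that
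\begin{equation}\label{eq:remainders}
\|\Gamma\|_*^2+\|G\|_*^2+R\le C\ep L^2 .
\end{equation}
Lemma \ref{lem:sqrt} gives $|(\log\beta)'|\le2/r$ and $\zeta+|\zeta'|\le C\lambda/\beta^2$. Also $|(\log\lambda)'|\le1/r$. Hence
\[
|\zeta(y)-\zeta(x)|\le Cr\,\frac{\lambda(x)}{\beta(x)^2}\,\e^{6|x-y|/r}.
\]
By \eqref{eq:mass}, $q([y-r,y+r])\le Cr\beta(y)^2$. On such an interval, $\beta$ and $\lambda$ vary by bounded factors. Summing over intervals, we obtain
\[
\int r^{-1}\e^{-5|x-y|/r}q(\od y)\le C\beta(x)^2,\qquad\int\frac{\lambda^2}{\beta^2}\,\od q\le C\|\lambda\|^2=CL^2,\qquad\int\zeta\,\od q<\infty .
\]
In particular, $\mu$ is a finite signed measure. Now \eqref{eq:Kbounds} yields $|\Gamma|\le Cr\lambda$ and
\[
R\le C\ep\int\lambda^2\beta^{-2}\,\od q\le C\ep L^2 .
\]
It also yields $|\Gamma'|\le C\lambda$, because
\[
\Gamma'(x)=\int\partial_xK(x,y)\big(\zeta(y)-\zeta(x)\big)q(\od y)-\zeta'(x)\ell(x)\quad\text{a.e.}
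\]
Finally, $\beta\ge r\lambda$ implies $\ep\lambda^2\zeta\le Cr\lambda$ and $|(\ep\lambda^2\zeta)'|\le C\lambda$. This proves \eqref{eq:remainders}.

\textbf{\textit{Step 2.}} We claim the identity
\begin{equation}\label{eq:identity}
\la D\phi,q\ra=\la\eta,D\eta\ra+\|\mu\|_K^2-\la\Gamma+G,\mu\ra-\tfrac12R .
\end{equation}
The definitions give $\zeta\eta=\phi$, $\zeta\beta^2=\bar s\eta$ and $\bar s\eta^2=\phi\beta^2$, where $\beta^2=\ell+\ep\lambda^2$. Since $K(\zeta q)=\zeta\ell+\Gamma$, it follows that
\begin{equation}\label{eq:Kmu}
K\mu=D\eta+G .
\end{equation}
By symmetry of $K$,
\[
\la D\phi,q\ra=\int\bar s\phi\,\od q-\int\phi\ell\,\od x=\la\bar s\eta,\mu\ra+\ep\int\lambda^2\phi\,\od x .
\]
Split $\bar s\eta=K\eta+D\eta$ and use \eqref{eq:Kmu} for each part:
\[
\la K\eta,\mu\ra=\la\eta,D\eta\ra+\la\eta,\Gamma\ra-\ep\int\lambda^2\phi\,\od x,\qquad\la D\eta,\mu\ra=\|\mu\|_K^2-\la G,\mu\ra .
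\]
Moreover, $\la\eta,\Gamma\ra=\la\Gamma,\zeta q\ra-\la\Gamma,\mu\ra$, and symmetrization gives $\la\Gamma,\zeta q\ra=-R/2$. Adding up proves \eqref{eq:identity}.

\textbf{\textit{Step 3.}} By \eqref{eq:dual} and \eqref{eq:remainders},
\[
|\la\Gamma+G,\mu\ra|\le\|\mu\|_K^2+C\ep L^2 .
\]
Inserting this into \eqref{eq:identity} gives the lower bound. For the upper bound, \eqref{eq:Kmu} and \eqref{eq:dual} imply
\[
\|\mu\|_K^2=\la D\eta+G,\mu\ra\le C\|D\eta+G\|_*\|\mu\|_K .
\]
Thus $\|\mu\|_K^2\le C\la\eta,D\eta\ra+C\ep L^2$ by \eqref{eq:Deta} and \eqref{eq:remainders}.
\end{proof}

\subsection{Conclusion of the proof}

Define $\eta_*:=(\sum_j\gamma_j\eta_j^2)^{1/2}$. For every bounded interval $J$,
\begin{equation}\label{eq:etastar}
\eta_*(x)+|\eta_*'(x)|\le C\e^{-|x|},\qquad\inf_J\eta_*\ge c_J>0 .
\end{equation}
The first bound follows from $\sum_j\gamma_jL_j^2\le C$ and the Cauchy--Schwarz inequality. For the second, \eqref{eq:second} gives
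\[
\eta_*(y)^2\ge c\,Kq_n(y)\ge c\big(\bE|X^n_T-y|-|y|\big)\ge c\big(\bE|a_-B_T-y|-|y|\big)>0 .
\]
Here we used optional stopping: $X^n_T$ is a Brownian motion evaluated at a bounded stopping time not smaller than $a_-^2T$.

Now put
\[
\mathcal Q(\eta):=\iiint K_u(x,y)\,\eta(x)^2\,|a_\bfh(x,u)-a_\bfh(y,u)|^2\,\od x\,\od y\,\od u .
\]
In \eqref{eq:dirichlet}, write
\[
(s_u\eta)(x)-(s_u\eta)(y)=\eta(x)\big(s_u(x)-s_u(y)\big)+s_u(y)\big(\eta(x)-\eta(y)\big).
\]
Since $\iint K_u(x,y)(\eta(x)-\eta(y))^2\od x\,\od y\le C\ep\|\eta'\|^2$, we get
\[
c\,\mathcal Q(\eta)-C\ep\|\eta'\|^2\le\la\eta,D\eta\ra\le C\mathcal Q(\eta)+C\ep\|\eta'\|^2 .
\]
As $\sum_j\gamma_j\mathcal Q(\eta_j)=\mathcal Q(\eta_*)$, Proposition \ref{prop:key} and \eqref{eq:layers} yield
\begin{equation}\label{eq:sandwich}
c\,\mathcal Q(\eta_*)-C\ep\le\Err^\bfh_n(w)\le C\mathcal Q(\eta_*)+C\ep .
\end{equation}

\emph{Upper bound.} Let $M(z)$ be the integral in the definition of $\sfm^\bfh$. Splitting a shift $z$ into at most $1+|z|/r$ shifts of size at most $r$ gives
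\[
M(z)\le(1+|z|/r)^2\,\e^{2|z|}\,\sfm^\bfh(r).
\]
By \eqref{eq:Kbounds} and \eqref{eq:etastar},
\[
\mathcal Q(\eta_*)\le C\int r^{-1}\e^{-20|z|/r}M(z)\,\od z\le C\sfm^\bfh(r).
\]
This proves (1) for positive $w$. Every $w\in C_b^\infty$ is a difference of two positive functions, so (1) holds in general.

\emph{Lower bound.} Let $M_J(z)$ be the integral in the definition of $\sfm^\bfh_J$, and let $J^+:=J+[-1,1]$. For $|z|,|z'|\le r$, we have $M_J(z)\le2M_{J^+}(z')+2M_{J^+}(z'-z)$. Averaging over $z'$ and applying \eqref{eq:Kbounds} and \eqref{eq:etastar}, we find
\[
\sfm^\bfh_J(r)\le\frac2r\int_{-2r}^{2r}M_{J^+}(z)\,\od z\le C_J\,\mathcal Q(\eta_*).
\]
Together with \eqref{eq:sandwich}, this proves (2). \qed

\section{Proof of Theorem \ref{thm:finite}}\label{sec:proof2}

\subsection{Preliminaries}

Put $b_i:=\sigma_i^2/2$ and
\[
\tau_i:=\big(\sqrt{b_{i+1}}-\sqrt{b_i}\big)^2\big(\sqrt{b_i}+\sqrt{b_{i+1}}\big),\qquad\text{so that}\qquad\sum_{i<N}\tau_i|F_i'|=\frac\kappa{2\sqrt2}.
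\]
Suppose that executions $\bfh_n$ satisfy $\sfm^{\bfh_n}(r)\to0$. By Lemma \ref{lem:cost} with $g=0$ and Theorem \ref{thm:main}(1),
\begin{equation}\label{eq:occupation}
\ep\sum_{k<n}\la f(t_k,\cdot),p_k\ra\longrightarrow\bE\int_0^Tf(t,X_t)\,\od t
\end{equation}
for $f\in C_b^\infty$. This is weak convergence of measures of mass $T$, so \eqref{eq:occupation} holds for all bounded continuous $f$.

\subsection{Proof of assertion (1)}

Let $\bfh_n$ be any executions. We pass to a subsequence along which $r^{-1}\Err_n^{\bfh_n}(w)$ tends to its limit inferior, which we may assume to be finite. Theorem \ref{thm:main}(2) gives $\sfm^{\bfh_n}_J(r)\to0$ for all $J$. Since $a$ is bounded, also $\sfm^{\bfh_n}(r)\to0$.

\textbf{\textit{Step 1.}} We identify the limit of $\eta_*$. By construction,
\[
\bar s\,\eta_*^2=\ep\sum_{k<n}w_k\,Kp_k+O(\ep).
\]
For $\chi\in C_c^\infty(\bR)$, the symmetry of $K$ and \eqref{eq:discrete} therefore give
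\[
\int\chi\bar s\,\eta_*^2\,\od x=\ep\sum_{k<n}\la\chi\bar sw_k,p_k\ra-\Err^{\bfh_n}_n(\chi w)+O(\ep)\longrightarrow\bE\int_0^T(\chi\bar sw)(t,X_t)\,\od t .
\]
By \eqref{eq:etastar} and the Arzel\`a--Ascoli theorem, $\eta_*^2$ converges locally uniformly to a continuous function $\Theta>0$. It is the density of the measure $A\mapsto\bE\int_0^T\mathbf 1_A(X_t)w(t,X_t)\od t$. In particular, $\mathcal I(w)=\int\Theta\kappa\,\od x$.

\textbf{\textit{Step 2.}} By \eqref{eq:dirichlet} and the reverse triangle inequality in $\ell^2(\gamma)$,
\[
\la\eta_*,D\eta_*\ra\le\sum_j\gamma_j\la\eta_j,D\eta_j\ra .
\]
Let $v_u$ be the minimizer in \eqref{eq:variational} for $\eta=\eta_*$. It is the resolvent of $P^u$ applied to $s_u\eta_*$, and hence measurable in $u$. Proposition \ref{prop:key} and \eqref{eq:layers} imply
\begin{equation}\label{eq:en}
e_n:=\iint\Big(\frac{(s_u\eta_*-v_u)^2}{s_u}+\frac\ep2|v_u'|^2\Big)\od x\,\od u\le\Err^{\bfh_n}_n(w)+C\ep\longrightarrow0 .
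\end{equation}
Let $y_u$ be the truncation of $v_u/\eta_*$ to $[b_1,b_N]$, and let $U(y):=\min_i|y-b_i|/\sqrt{b_i}$. Since $s_u(x)\in\{b_1,\dots,b_N\}$ for a.e.\ $(x,u)$, we have a.e.
\[
\frac{(s_u\eta_*-v_u)^2}{s_u}\ge\eta_*^2\,\frac{(s_u-y_u)^2}{s_u}\ge\eta_*^2\,U(y_u)^2,\qquad|v_u'|\ge\eta_*|y_u'|-b_N|\eta_*'| .
\]
We apply $A^2+\frac\ep2B^2\ge\sqrt2\,r|AB|$ and then the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:MM}
\frac{e_n}r\ge\sqrt2\iint\eta_*^2\,U(y_u)\,|y_u'|\,\od x\,\od u-\sqrt2\,b_N\|\eta_*'\|\sqrt{e_n}.
\end{equation}
The last term tends to zero.

\textbf{\textit{Step 3.}} For $i<N$, define
\[
\Phi_i(y):=\int_{b_1}^yU(z)\mathbf 1_{[b_i,b_{i+1}]}(z)\,\od z,\qquad H_{i,n}(x):=\int\Phi_i(y_u(x))\,\od u .
\]
On $[b_i,b_{i+1}]$, the minimum in $U$ is attained at the index $i$ up to $\sqrt{b_ib_{i+1}}$ and at $i+1$ afterwards. Integration gives $\Phi_i(b_l)=\frac12\tau_i\mathbf 1_{\{l>i\}}$.

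By \eqref{eq:en} and \eqref{eq:etastar}, $y_u-s_u\to0$ in $L^2(J\times[0,1])$ for every bounded $J$. Because $\bfh_n$ executes $h$, it follows that
\[
H_{i,n}\longrightarrow\int\Phi_i(s_u)\,\od u=\tfrac12\tau_i(1-F_i)\quad\text{in }L^2_{\rm loc}.
\]
Also $\sum_i|H_{i,n}'|\le\int U(y_u)|y_u'|\,\od u$ a.e.

Let $\chi\in C_c^1(\bR)$ satisfy $|\chi|<\Theta$. Then $|\chi|\le\eta_*^2$ for large $n$, and so
\[
\int\eta_*^2|H_{i,n}'|\,\od x\ge\int\chi'H_{i,n}\,\od x\longrightarrow\frac{\tau_i}2\int\chi F_i'\,\od x .
\]
Taking the supremum over $\chi$ for each $i$, we conclude from \eqref{eq:en} and \eqref{eq:MM} that
\[
\liminf_{n\to\infty}\frac{\Err^{\bfh_n}_n(w)}r\ge\frac1{\sqrt2}\sum_{i<N}\tau_i\int\Theta|F_i'|\,\od x=\frac14\,\mathcal I(w).
\]
Since the executions $\bfh_n$ were arbitrary, assertion (1) follows. \qed

\subsection{Proof of assertion (2)}

For $\bfh^*$, we have
\[
s_u=b_1+\sum_{i<N}(b_{i+1}-b_i)\mathbf 1_{\{u>F_i\}},\qquad\text{hence}\qquad\int|s_u(x)-s_u(y)|\,\od u\le C|x-y| .
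\]
Thus $\sfm^{\bfh^*}(r)\le Cr$, and \eqref{eq:occupation} applies. By \eqref{eq:moments},
\begin{align}
D_u1(x)&=\int K_u(x,y)\,\frac{s_u(x)-s_u(y)}{s_u(y)}\,\od y,\label{eq:D1}\\
\int K_u(x,y)(y-x)\,\od y&=\int K_u(x,y)(y-x)\,\frac{s_u(y)-s_u(x)}{s_u(y)}\,\od y .\notag
\end{align}
In view of \eqref{eq:Kbounds}, the $u$-integrals of these expressions are $O(r)$ and $O(\ep)$, respectively. A Taylor expansion now gives $Dw_k=w_k\,D1+O(\ep)$. By \eqref{eq:discrete} and \eqref{eq:occupation}, it remains to show that the uniformly bounded functions $r^{-1}D1$ converge locally uniformly to $\frac{\sqrt2}{3\sqrt\pi}\kappa$.

\textbf{\textit{Step 1.}} Consider a single interface. Let $S$ equal $b_i$ on $(-\infty,0]$ and $b_{i+1}$ on $(0,\infty)$, and let $P^S$ be the semigroup with generator $S\partial_z^2$. Put
\[
\Psi_i:=\int_0^1(S-P^S_tS)\,\od t .
\]
Gaussian tail bounds give $|\Psi_i(z)|\le C\e^{-|z|}$, and scaling gives $\int(S-P_t^SS)\od z=c_i\sqrt t$ for some $c_i\in\bR$.

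The function $v=\int_0^\infty\e^{-t}P^S_tS\,\od t$ is the bounded $C^1$ solution of $v-Sv''=S$. With $\vartheta:=\sqrt{b_{i+1}}-\sqrt{b_i}$, it is
\[
v(z)=b_i+\vartheta\sqrt{b_i}\,\e^{z/\sqrt{b_i}}\quad(z\le0),\qquad v(z)=b_{i+1}-\vartheta\sqrt{b_{i+1}}\,\e^{-z/\sqrt{b_{i+1}}}\quad(z>0).
\]
Hence $c_i\sqrt\pi/2=\int(S-v)\od z=\vartheta(b_{i+1}-b_i)=\tau_i$, and so
\[
\int\Psi_i\,\od z=\frac23c_i=\frac{4\tau_i}{3\sqrt\pi}.
\]

\textbf{\textit{Step 2.}} Let $x_n\to x$. Since all $h_i(x)$ are positive, there is an open interval $I\ni x$ such that the sets $F_i(I)$, $i<N$, are disjoint. We shrink $I$ so that $F_i'$ has no zero on $I$ whenever $F_i'(x)\ne0$. Recall that
\[
D_u1=\ep^{-1}\int_0^\ep(s_u-P_t^us_u)\,\od t .
\]
Started at $x_n$, the process $Y$ leaves $I$ before time $\ep$ with probability $o(r)$, uniformly in $u$. Seeds outside $\bigcup_iF_i(I)$ make $s_u$ constant on $I$, so they contribute $o(r)$ to $D1(x_n)$.

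If $F_i'(x)=0$, then the seeds in $F_i(I)$ also contribute $o(r)$. This follows from \eqref{eq:D1}, \eqref{eq:Kbounds}, and the bound
\[
\int_{F_i(I)}|s_u(x_n)-s_u(y)|\,\od u\le C|F_i(x_n)-F_i(y)|,\qquad y\in I .
\]

If $F_i'(x)\ne0$, write $u=F_i(\theta)$ with $\theta\in I$. On $I$ we then have $s_u=S(\pm(\cdot-\theta))$, with a sign determined by $F_i'(x)$. The two corresponding diffusions agree in law until they leave $I$. By scaling, the seeds in $F_i(I)$ contribute
\[
\int_I\Psi_i\Big(\pm\frac{x_n-\theta}r\Big)|F_i'(\theta)|\,\od\theta+o(r)=r\,\frac{4\tau_i}{3\sqrt\pi}\,|F_i'(x)|+o(r).
\]
Summing over $i$ gives $r^{-1}D1(x_n)\to\frac{\sqrt2}{3\sqrt\pi}\kappa(x)$. As $x_n\to x$ was arbitrary, the convergence is locally uniform. \qed

\appendix

\section{Proofs of the lemmas on the one-step kernel}\label{app}

We use the following standard fact on time changes of Brownian motion \cite[Section 6.2]{FOT11}. The semigroup $P^u$ is symmetric on $L^2(\od x/s_u)$, and its Dirichlet form is $\|v'\|^2$ with domain $H^1(\bR)$. We denote the inner product of this space by $(\cdot,\cdot)_u$ and write $P^u_t=\e^{-tA_u}$.

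\subsection{Proof of Lemma \ref{lem:kernel}}

By Tanaka's formula, $2\ep K_u(x,y)$ is the expected local time of $Y$ at $y$ up to time $\ep$. The occupation time formula therefore gives \eqref{eq:Kphi}.

The function $\bE^u_x|Y_\ep-y|$ is $1$-Lipschitz in $y$. It is also $1$-Lipschitz in $x$: run two independent copies until they meet and together afterwards, and note that their distance is a martingale. So $K_u$ is Lipschitz. Its symmetry now follows from \eqref{eq:Kphi} and the symmetry of $P^u$.

For $y\ge x$, we have $\ep K_u(x,y)=\bE_x^u(Y_\ep-y)^+$. Since $a_-^2\ep\le\la Y\ra_\ep\le a_+^2\ep$, optional stopping bounds this from below by $\bE(x+a_-B_\ep-y)^+$. The exponential martingale inequality gives
\[
\ep|\partial_yK_u(x,y)|\le\exp\Big(-\frac{(y-x)^2}{2a_+^2\ep}\Big).
\]
Integration in $y$, the analogous argument for $y\le x$, and symmetry yield \eqref{eq:Kbounds}. \qed

\subsection{Proof of Lemma \ref{lem:forms}}

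Let $\psi(z):=(1-\e^{-z})/z$. For $z\ge0$,
\[
\frac1{1+z}\le\psi(z)\le\frac1{1+z/2},\qquad z\psi(z)^2\le\psi(z),\qquad z\psi(z)^2\le2\big(1-\psi(z)\big).
\]
The first two inequalities amount to $1+z\le\e^z$ and $\tanh(z/2)\le z/2$. The third is $z\psi(z)\le1$, and the fourth follows from the second.

For $\eta\in L^2(\bR)$ and $f:=s_u\eta$, formula \eqref{eq:Kphi} reads $K_u\eta=\psi(\ep A_u)f$. Hence
\begin{gather*}
\la\eta,K_u\eta\ra=(f,\psi(\ep A_u)f)_u,\qquad\la\eta,D_u\eta\ra=(f,(1-\psi(\ep A_u))f)_u,\\
\ep\|(K_u\eta)'\|^2=(f,\ep A_u\psi(\ep A_u)^2f)_u .
\end{gather*}
The lower bound for $\psi$ gives, for every $v\in H^1$,
\[
\la\eta,K_u\eta\ra\ge(f,(1+\ep A_u)^{-1}f)_u\ge2(f,v)_u-(v,v)_u-\ep\|v'\|^2\ge2\la\eta,v\ra-C\|v\|_*^2 .
\]
Integrating in $u$ and optimizing over multiples of $v$ proves the first part of \eqref{eq:dual} for $\mu=\eta$. The second part follows from $z\psi^2\le\psi$ and Jensen's inequality in $u$. Both extend to finite signed measures by mollification, because $K$ is bounded and Lipschitz.

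Identity \eqref{eq:dirichlet} follows by expanding the square and using \eqref{eq:moments}. The minimum in \eqref{eq:variational} equals $(f,f-(1+\ep A_u/2)^{-1}f)_u$, so \eqref{eq:variational} follows from the upper bound for $\psi$.

Finally, $0\le D\le\sup\bar s$ as an operator on $L^2(\bR)$, so $\|D\eta\|^2\le C\la\eta,D\eta\ra$. The last inequality for $\psi$ and Jensen's inequality give $\ep\|(K\eta)'\|^2\le2\la\eta,D\eta\ra$. Since $\|(\bar s\eta)'\|\le C\|\eta\|_{H^1}$, we obtain \eqref{eq:Deta}. \qed

\subsection{Proof of Lemma \ref{lem:density}}

By \eqref{eq:second}, finite signed measures $\mu,\nu$ satisfy
\[
\la K\nu,\mu Q\ra=\la K\nu,\mu\ra-\ep\int(K\mu)'(K\nu)'\,\od x .
\]
So $\mu\mapsto\mu Q$ is symmetric for the inner product associated with $\|\cdot\|_K$. By \eqref{eq:dual}, it lies between $0$ and the identity, and hence it is a contraction. Put $\rho_k(x,y):=K(\delta_xQ^k)(y)$. Then
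\begin{equation}\label{eq:split}
\rho_{i+j}(x,y)=\iint Q^i(x,\od z)\,K(z,z')\,Q^j(y,\od z'),
\end{equation}
and $\rho_{2i}(x,x)=\|\delta_xQ^i\|_K^2$ is nonincreasing in $i$. By \eqref{eq:second},
\[
t_{i+1}\,\rho_{2i}(x,x)\le\ep\sum_{k\le2i}\rho_k(x,x)\le\tfrac12a_+\sqrt{t_{2i+1}} .
\]
Take $i=\lfloor k/2\rfloor$ and $j=k-i$ in \eqref{eq:split}. The Cauchy--Schwarz inequality gives
\[
\sup_{x,y}\rho_k(x,y)\le Ct_{k+1}^{-1/2}.
\]
This proves the lemma for $|y|\le1$.

For $|y|>1$ and $x=0$, cover the domain of integration in \eqref{eq:split} by the sets
\[
\{|z|\ge|y|/3\},\qquad\{|z'-y|\ge|y|/3\},\qquad\{|z-z'|\ge|y|/3\}.
\]
By the exponential martingale inequality, the first set contributes at most $2\e^{-y^2/(18a_+^2T)}\sup\rho_j$. The second contributes at most the same with $\rho_i$ in place of $\rho_j$. By \eqref{eq:Kbounds}, the third contributes at most $Cr^{-1}\e^{-20|y|/(3r)}$. Each of these is bounded by $Ct_{k+1}^{-1/2}\e^{-2|y|}$. \qed

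\end{document}
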